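\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RE}{{\rm RE}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]

\begin{document}

\title{The Efficiency Cost of Distribution-Free Second-Order Unbiasedness in Quadratic Estimating Equations for Variance Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how efficient an unbiased quadratic estimating equation for variance components can be when its second-order bias must vanish for every kurtosis.
The covariance matrix is affine in the parameter, the weights are smooth and non-random, and efficiency is measured against restricted maximum likelihood under normality.
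In the Fay-Herriot model, every such equation is dominated by one with constant weights.
Over designs whose sampling variances differ by a factor of at most $\kappa$, the minimax variance inflation is exactly $(1+\kappa)^2/(4\kappa)$, and the DerSimonian-Laird weights attain it.
The same factor arises for scale-invariant weights in the nested error regression model in the limit of large clusters.
In contrast, with two or more variance components and independent clusters of sufficiently replicated types, we construct oscillating weights that have no second-order bias and lose arbitrarily little efficiency.
With three or more components in a scale model, these weights can be scale invariant.
For replicated unbalanced nested error designs, on a compact parameter rectangle, the least loss is of exact order $T^{-2}$, where $T$ bounds the derivatives of the weights.
\end{abstract}

\section{Introduction}

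In small area estimation and meta-analysis, variance components are usually estimated either by restricted maximum likelihood (REML) or by a moment method, such as those of Fay and Herriot (1979), DerSimonian and Laird (1986) and Prasad and Rao (1990).
Kubokawa, Sugasawa, Tamae and Chaudhuri (2021) placed such methods in one class of unbiased estimating equations, indexed by weight matrices that may depend on the parameter.
They obtained the asymptotic covariance and the second-order bias of each member without assuming normality.

The present work starts from a contrast between two of their examples.
The REML weights are efficient under normality, but their second-order bias involves the kurtoses of the random effects and errors.
The Prasad-Rao weights have no second-order bias for any kurtosis, but they can be very inefficient.
Since the class is infinite dimensional, one may hope that some other member has both advantages.
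We show that the answer depends on how many free parameters the weights are allowed to use.

With one free parameter there is an obstruction.
In the Fay-Herriot model, weights whose bias is free of the kurtoses are dominated by constant weights, so that nothing is gained over the classical quadratic estimators (Theorem \ref{thm:dom}).
If the sampling variances differ by a factor of at most $\kappa$, the best variance inflation that can be guaranteed is
\begin{equation}
\Gamma(\kappa)=\frac{(1+\kappa)^2}{4\kappa},
\label{eqn:Gamma}
\end{equation}
and the DerSimonian-Laird weights attain it (Theorem \ref{thm:FH}).
The guarantee of the Prasad-Rao weights is $\Gamma(\kappa^2)$.
In the nested error regression model, scale-invariant weights depend only on the variance ratio.
There (\ref{eqn:Gamma}) is again the sharp constant in the limit of large clusters, with $\kappa$ the ratio of the extreme cluster sizes (Theorem \ref{thm:NER}).

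With two free parameters the obstruction disappears, provided that the data consist of independent clusters and each type of cluster is repeated often enough.
The bias can then be cancelled exactly, on the whole parameter space and for all distributions at once, by an arbitrarily small but rapidly oscillating change of the weights (Theorem \ref{thm:flex}).
Thus, in the nested error regression model, the requirement of scale invariance alone can cost an arbitrarily large factor in variance.
For replicated unbalanced designs of that model we also prove that the oscillation is necessary, and we find its exact rate (Theorem \ref{thm:rough}).

Apart from Kubokawa et al.\ (2021), the closest work is that of Lahiri and Rao (1995) and Chen, Lahiri and Rao (2024), who studied how kurtosis enters second-order expansions for the Prasad-Rao and Fay-Herriot estimators.
Quadratic unbiased estimators have a classical theory (Olsen, Seely and Birkes, 1976), and the efficiency of the DerSimonian-Laird estimator was examined by Jackson, Bowden and Baker (2010).
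Bounding the loss from fixed weights by the Kantorovich inequality is also classical; see Bloomfield and Watson (1975).
What is new in our lower bounds is that they cover all parameter-dependent weights.
Our construction borrows the spirals of Nash (1954), and its key lemma is an elementary relative of the theorem of Narasimhan and Ramanan (1961) that every connection is induced by an orthonormal frame.

The lower bounds concern the class of Kubokawa et al.\ (2021), and they remain valid after non-random adjustments such as that of Firth (1993).
They do not apply to all estimators.
In particular, data-dependent corrections such as those of Kosmidis and Lunardon (2024) leave the class and can remove the bias at no first-order cost.

Section \ref{sec:main} describes the class and gives the general construction.
Section \ref{sec:two} contains the lower bounds in the two specific models, and Section \ref{sec:num} evaluates them numerically.
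The proofs are collected in the Appendix.

\section{Second-Order Unbiased Estimating Equations}
\label{sec:main}

\subsection{Settings and normalized weights}

Let $y=X\beta+u$ be an $N$-variate observation, where $X$ is $N\times p$ of full rank and $u=Zv+\varepsilon$.
The vectors $v$ and $\varepsilon$ are independent, with means zero and covariance matrices $R_v$ and $R_e$.
The parameter $\psi$ ranges over an open set $\Psi\subset\bbR^k$, a subscript $(a)$ denotes $\partial/\partial\psi_a$, and smooth means infinitely differentiable.
We assume throughout that
$$
\Sigma=R_e+ZR_vZ^\top=\Sigma_0+\sum_{a=1}^k\psi_a\Sigma_{(a)}
$$
is positive definite on $\Psi$, where $\Sigma_0$ is constant and the $\Sigma_{(a)}$ are constant and linearly independent.
With $Q=I-X(X^\top X)^{-1}X^\top$, the equations of Kubokawa et al.\ (2021) are
\begin{equation}
y^\top QW_aQy-\tr(QW_aQ\Sigma)=0,\qquad a=1,\ldots,k.
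\label{eqn:ee}
\end{equation}
Here the $W_a=W_a(\psi)$ are smooth, non-random, symmetric matrices such that the matrix $A$ with entries $\tr(W_a\Sigma_{(b)})$ is nonsingular on $\Psi$.
Multiplying the system by $A^{-1}$ does not change its roots.
We may therefore assume that
\begin{equation}
\tr(W_a\Sigma_{(b)})=\delta_{ab}\quad\text{on }\Psi,
\label{eqn:norm}
\end{equation}
and from now on \emph{weights} $W=(W_1,\ldots,W_k)$ are always normalized in this way.

For symmetric $C$ and $D$, put $\ip{C}{D}=\Cov(u^\top Cu,u^\top Du)$.
By the \emph{kurtosis model} we mean that the elements of $R_e^{-1/2}\varepsilon$ and $R_v^{-1/2}v$ are independent, with fourth moments $K_e+3$ and $K_v+3$.
In that model, Lemma A.1 of Kubokawa et al.\ (2021) states that
\begin{equation}
\ip{C}{D}=\ip{C}{D}_0+K_eh_e(C,D)+K_vh_v(C,D),
\label{eqn:form}
\end{equation}
where $\ip{C}{D}_0=2\tr(C\Sigma D\Sigma)$ and
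\begin{align*}
h_e(C,D)&=\sum_i(R_e^{1/2}CR_e^{1/2})_{ii}(R_e^{1/2}DR_e^{1/2})_{ii},\\
h_v(C,D)&=\sum_i(R_v^{1/2}Z^\top CZR_v^{1/2})_{ii}(R_v^{1/2}Z^\top DZR_v^{1/2})_{ii}.
\end{align*}
Under (\ref{eqn:norm}), the asymptotic covariance matrix $V=V(W)$ and the second-order bias $\mu=\mu(W)$ in their Theorem 2.1 reduce to
\begin{equation}
V_{ab}=\ip{W_a}{W_b},\qquad \mu_a=\sum_{c=1}^k\ip{W_{a(c)}}{W_c}.
\label{eqn:Vmu}
\end{equation}
We take (\ref{eqn:Vmu}) as the definition of $V$ and $\mu$ whenever $u$ has finite fourth moments.
Our theorems are exact statements about these two quantities.
Because some of our weights oscillate, we record a version of the expansion in which the root is specified.

\begin{prp}
\label{prp:exp}
Fix $\Sigma(\cdot)$ and weights $W$.
Let the error vector consist of $r$ independent copies of $u$, with $E|u|^6<\infty$, and use the weights $r^{-1}I_r\otimes W_a$ with any full-rank covariate matrix having $p$ columns.
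Let $\Psi_0\subset\Psi$ be compact and convex, with the true $\psi$ in its interior.
Then, as $r\to\infty$, $(\ref{eqn:ee})$ has exactly one root in $\Psi_0$ with probability $1-O(r^{-3/2})$.
If $\widehat\psi$ is this root, and is a fixed element of $\Psi_0$ otherwise, then
$$
E(\widehat\psi-\psi)=\mu/r+O(r^{-3/2}),\qquad \Cov(\widehat\psi)=V/r+O(r^{-3/2}).
$$
\end{prp}

In the kurtosis model, (\ref{eqn:form}) splits the bias as $\mu=\mu^0+K_e\mu^e+K_v\mu^v$.
Second-order unbiasedness for all kurtoses means $\mu^0=\mu^e=\mu^v=0$.
Adding a smooth non-random term of order $r^{-1}$ to the equation changes $\mu^0$, but not $V$, $\mu^e$ or $\mu^v$.
None of our lower bounds uses $\mu^0$.

Let $V^0(W)$ be the value of $V(W)$ under normality.
Let $W^\RE$ be the normalized version of the REML weights $\Sigma^{-1}\Sigma_{(a)}\Sigma^{-1}$, and put $V^\RE=V^0(W^\RE)$.
Each $\Sigma W_a^\RE\Sigma$ is a linear combination of the $\Sigma_{(b)}$, so (\ref{eqn:norm}) gives
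\begin{equation}
V^0_{ab}(W)=V^\RE_{ab}+\ip{W_a-W_a^\RE}{W_b-W_b^\RE}_0 .
\label{eqn:pyth}
\end{equation}
We measure the loss of efficiency by the \emph{variance inflation}
$$
\cR(W)=\inf\{R:\ V^0(W)\le R\,V^\RE\text{ for all }\psi\in\Psi\}\ \ge 1,
$$
where matrices are compared in the positive semidefinite order.

We speak of a \emph{scale model} if $\Sigma_0=0$ and $\Psi=(0,\infty)^k$.
In a scale model, $W$ is \emph{scale invariant} if $W(c\psi)=W(\psi)$ for all $c>0$.
This makes the estimator equivariant under a change of the unit of $y$, and it holds for all three families of weights proposed by Kubokawa et al.\ (2021).

\subsection{Removing the bias with two or more variance components}

We start from any weights $W^*$ and assume the following conditions.
\begin{itemize}
\item[(C1)] The vector $u$ consists of independent clusters $u_i$ with finite fourth moments.
The clusters are divided into types, and the $m_\tau$ clusters of type $\tau$ have a common covariance function and a common distribution.
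\item[(C2)] Each $W_a^*$ is block diagonal, with the same block for all clusters of a type.
For type $\tau$, these blocks lie in a linear space of symmetric matrices of dimension $\nu_\tau\ge1$ that does not depend on $a$ or $\psi$, and $m_\tau>k(k+1)\nu_\tau(\nu_\tau+1)$.
\end{itemize}
The REML weights have this block structure, with $\nu_\tau\le n_\tau(n_\tau+1)/2$ for clusters of size $n_\tau$.

\begin{thm}
\label{thm:flex}
Assume {\rm (C1)} and {\rm (C2)}, and let $\delta>0$.

{\rm (a)} If $k\ge2$, there are weights $W$, not depending on the distribution, such that $\mu(W)=0$ for every $\psi\in\Psi$ and every distribution satisfying {\rm (C1)}.
If the distribution also follows the kurtosis model, then
$$
V(W)\le V(W^*)+\delta\{1+\max(K_e,K_v,0)/2\}V^\RE\quad\text{on }\Psi.
$$
In particular, $W^*=W^\RE$ gives $\cR(W)\le1+\delta$.

{\rm (b)} In a scale model with $k\ge3$ and scale-invariant $W^*$, the weights in {\rm (a)} can be chosen scale invariant.
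\end{thm}

The required number of clusters does not depend on $\delta$.
The construction adds to $W^*$ a perturbation that sums to zero over the clusters of each type.
By (\ref{eqn:Vmu}), a rotation of amplitude $\alpha$ and frequency $\lambda$ adds a term of order $\alpha^2$ to $V$, and a term of order $\lambda\alpha^2$ to $\ip{W_{a(c)}}{W_c}$ for $c\ne a$.
A small amplitude can therefore be offset by a high frequency.
When $k=1$ there is no term with $c\neq a$.
The next section shows that (a) is false for $k=1$ and that (b) is false for $k=2$.

\section{Sharp Lower Bounds under Two Specific Models}
\label{sec:two}

We work in the kurtosis model and write $\Gamma=\Gamma(\kappa)$.
The weights are not assumed to be diagonal, block diagonal or positive definite.

\subsection{Fay-Herriot model}

Here $k=1$, $N=m$, $Z=I_m$, $R_v=\psi I_m$ and $R_e=\diag(D_1,\ldots,D_m)$, with known $D_i>0$ and $\Psi=(0,\infty)$.
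A constant weight makes (\ref{eqn:ee}) linear in $\psi$ and has $\mu=0$; it corresponds to a quadratic unbiased estimator.
The first result shows that no other weight with kurtosis-free bias is needed.

\begin{thm}
\label{thm:dom}
In the Fay-Herriot model, suppose that $\mu^e(W)=\mu^v(W)=0$ on $\Psi$.
Then there is a constant diagonal weight $W^*$ such that $V(W^*)\le V(W)$ for all $\psi$, $K_e$ and $K_v$.
\end{thm}

The DerSimonian-Laird weight is $W^{\rm DL}=\diag(D_1^{-1},\ldots,D_m^{-1})/\sum_iD_i^{-1}$.
For rational $\kappa>1$, we say that $m$ positive numbers form the \emph{two-level pattern} if, for some $d>0$, exactly $m/(1+\kappa)$ of them equal $d$ and the others equal $\kappa d$.

\begin{thm}
\label{thm:FH}
In the Fay-Herriot model, the following statements hold.

{\rm (a)} If $\max_iD_i/\min_iD_i\le\kappa$, then $\mu(W^{\rm DL})=0$ and $\cR(W^{\rm DL})\le\Gamma$.

{\rm (b)} Let the $D_i$ form the two-level pattern.
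If either $\mu^v(W)$ or $\mu^e(W)$ vanishes on $\Psi$, then $\cR(W)\ge\Gamma$.
Moreover, if $m\to\infty$ with $d$ and $\kappa$ fixed, and $m\mu^v(W)\to0$ uniformly on compact subsets of $\Psi$, then $\liminf\cR(W)\ge\Gamma$.

{\rm (c)} For the two-level pattern and $1\le R\le\Gamma$,
$$
\min_{W:\ \cR(W)\le R}\ m\int_0^\infty\frac{|\mu^v(W)|}{\psi^2}\,d\psi
=2\sqrt{\Gamma-1}\,\big(\sqrt{\Gamma-1}-\sqrt{R-1}\big).
$$
The minimum is attained by $(1-\theta)W^\RE+\theta W^{\rm DL}$ with $\theta=\sqrt{(R-1)/(\Gamma-1)}$.
\end{thm}

By (a) and (b), $\Gamma(\kappa)$ is the smallest inflation that second-order unbiased weights can guarantee over all designs with ratio at most $\kappa$, even if the weights are tailored to each design.
By continuity this holds for irrational $\kappa$ as well.
Part (c) gives the whole trade-off between efficiency and sensitivity to $K_v$ in the least favorable design.

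\subsection{Nested error regression model}

There are $m$ clusters of sizes $n_1,\ldots,n_m$, with $N=\sum_in_i>m$.
The $i$-th column $z_i$ of $Z$ is the indicator of cluster $i$, and $R_v=\psi_1I_m$, $R_e=\psi_2I_N$ and $\Psi=(0,\infty)^2$.
Put $\eta=m/(N-m)$, which tends to zero as the average cluster size grows.
The one-way analysis of variance corresponds to the constant weights
$$
W_2^{\rm AN}=\frac{1}{N-m}\Big(I_N-\sum_i\frac{z_iz_i^\top}{n_i}\Big),\qquad
W_1^{\rm AN}=\frac1N\sum_i\frac{z_iz_i^\top}{n_i}-\frac mN W_2^{\rm AN}.
$$

\begin{thm}
\label{thm:NER}
In the nested error regression model, the following statements hold.

{\rm (a)} If $\max_in_i/\min_in_i\le\kappa$, then $\mu(W^{\rm AN})=0$ and $\cR(W^{\rm AN})\le\Gamma+\eta(\Gamma-1)$.

{\rm (b)} Let all $n_i\ge2$, and let the numbers $1/n_i$ form the two-level pattern.
If $W$ is scale invariant and $\mu^v(W)=0$ on $\Psi$, then
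$$
\cR(W)\ge\frac{\Gamma}{\{(1+\eta)^{3/2}+\sqrt\eta\,\log(\kappa/\eta)\}^2}.
$$

{\rm (c)} If every cluster size in the design occurs at least $37$ times, then the infimum of $\cR(W)$ over all weights with $\mu^0=\mu^e=\mu^v=0$ on $\Psi$ equals $1$.
\end{thm}

The bounds in (a) and (b) both tend to $\Gamma$ as $\eta\to0$.
In this limit, the analysis of variance is minimax among the scale-invariant equations that are second-order unbiased for all kurtoses.
Parts (b) and (c) can be applied to the same design, so the cost of scale invariance is unbounded over designs.

It remains to see how irregular the weights in (c) have to be.
Fix a design and a compact rectangle $\Psi_0\subset\Psi$ with nonempty interior.
In the design formed by $r$ copies of the fixed one, consider all weights such that
\begin{equation}
\mu^0=\mu^e=\mu^v=0\quad\text{and}\quad r\sum_{a,b}\tr\big(W_{a(b)}^2\big)\le T^2\qquad\text{on }\Psi_0.
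\label{eqn:rough}
\end{equation}
The factor $r$ makes the last expression independent of $r$ for the REML weights.
Let $\delta_r(T)$ be the infimum of those $\delta$ for which some such weights satisfy $V^0(W)\le(1+\delta)V^\RE$ on $\Psi_0$.

\begin{thm}
\label{thm:rough}
Suppose that the cluster sizes of the fixed design are not all equal and that each occurs at least $37$ times.
There are positive constants $c_1$, $c_2$ and $T_0$, depending only on this design and $\Psi_0$, such that
$$
c_1T^{-2}\le\delta_r(T)\le c_2T^{-2}\qquad\text{for all }r\ge1\text{ and }T\ge T_0 .
$$
\end{thm}

\section{Numerical Values of the Bounds}
\label{sec:num}

Table \ref{table:1} compares the optimal guarantee in the Fay-Herriot model with that of the Prasad-Rao weight $I_m/m$, which is the one distribution-free second-order unbiased choice in Kubokawa et al.\ (2021).
The latter guarantee is $\Gamma(\kappa^2)$, as shown after Lemma \ref{lem:1}.
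The entries are computed from (\ref{eqn:Gamma}), and the first column is the ratio used in the simulation of that paper.
For large $\kappa$, the inflation can be reduced from about $\kappa^2/4$ to about $\kappa/4$, and no further.

\begin{table}[htbp]
\caption{Worst-case variance inflation in the Fay-Herriot model}
\label{table:1}
\begin{center}
\begin{tabular}{lrrrr}
\hline
$\kappa$ & $7/3$ & $4$ & $10$ & $100$\\
\hline
Prasad-Rao & 1.91 & 4.52 & 25.50 & 2500.50\\
Lower bound, attained by DerSimonian-Laird & 1.19 & 1.56 & 3.03 & 25.50\\
\hline
\end{tabular}
\end{center}
\end{table}

The weights of Theorem \ref{thm:flex} serve to locate the limit of the class, and we do not propose them for small samples.
Proposition \ref{prp:exp} applies to them for each fixed $\delta$, but its remainder terms are not claimed to be uniform in $\delta$.

\appendix
\section{Proofs}

\subsection{Two preliminary lemmas}

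Let $d_1,\ldots,d_m\in[d,\kappa d]$ with $d>0$.
For $w\in\bbR^m$ with $\sum_iw_i=1$ and $t\ge0$, define
$$
\varrho(w,t)=\sum_iw_i^2(t+d_i)^2\sum_j(t+d_j)^{-2},\qquad \varrho(w,\infty)=m|w|^2 .
$$

\begin{lem}
\label{lem:1}
{\rm (i)} $\varrho(w,0)\le(1+t/d)^2\varrho(w,t)$ and $\varrho(w,\infty)\le\{(t+\kappa d)/(t+d)\}^2\varrho(w,t)$.

{\rm (ii)} If $w_i\propto1/d_i$, then $\varrho(w,t)\le\Gamma$ for all $t\in[0,\infty]$.

{\rm (iii)} For the two-level pattern, every $w$ satisfies
$$
\sqrt{\varrho(w,0)-1}+\sqrt{\varrho(w,\infty)-1}\ge2\sqrt{\Gamma-1},
$$
and hence $\max\{\varrho(w,0),\varrho(w,\infty)\}\ge\Gamma$.
\end{lem}

\begin{proof}
Part (i) follows from $d_i\le t+d_i\le(1+t/d)d_i$ and $t+d\le t+d_i\le t+\kappa d$.

For (ii), put $c_i=w_i(t+d_i)^2$, so that $\varrho(w,t)=(\sum_iw_ic_i)(\sum_iw_i/c_i)$.
The Kantorovich inequality bounds this product by $\Gamma(\max_ic_i/\min_ic_i)$.
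The derivative of $\log\{(t+x)^2/x\}$ with respect to $\log x$ is $(x-t)/(x+t)\in[-1,1]$.
Hence $\max_ic_i/\min_ic_i\le\kappa$.
The case $t=\infty$ follows by taking the limit.

For (iii), write $\varrho(w,t)=\sum_iw_i^2/q_i$, where $q$ is the probability vector with $q_i\propto(t+d_i)^{-2}$.
Let $x$ and $P(t)$ be the sums of $w_i$ and $q_i$ over $\{i:d_i=d\}$.
The Cauchy-Schwarz inequality on each level gives
\begin{equation}
\varrho(w,t)\ge1+\frac{\{x-P(t)\}^2}{P(t)\{1-P(t)\}},
\label{eqn:two}
\end{equation}
with equality if $w$ is constant on each level.
The function $P(t)=[1+\kappa\{(t+d)/(t+\kappa d)\}^2]^{-1}$ decreases from $\pi=\kappa/(1+\kappa)$ at $t=0$ to $1-\pi$ at $t=\infty$.
The sum in (iii) is therefore at least $(2\pi-1)/\sqrt{\pi(1-\pi)}=(\kappa-1)/\sqrt\kappa=2\sqrt{\Gamma-1}$.
\end{proof}

For $w_i=1/m$, the argument for (ii) gives $\varrho(w,t)\le\Gamma(\kappa^2)$.
Equality holds at $t=0$ when half of the $d_i$ equal $d$ and half equal $\kappa d$.

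\begin{lem}
\label{lem:2}
Let $k\ge2$, and let $f:\Psi\to\bbR^k$ be smooth.
There are smooth maps $\xi_1,\ldots,\xi_k:\Psi\to\bbR^{2k(k+1)}$ such that
$$
\xi_a^\top\xi_b=\delta_{ab},\qquad \sum_{c=1}^k\xi_{a(c)}^\top\xi_c=f_a .
$$
If $k\ge3$, $\Psi=(0,\infty)^k$ and $f$ is homogeneous of degree $-1$, the $\xi_a$ can be taken homogeneous of degree $0$.
\end{lem}

\begin{proof}
For an orthonormal frame $\xi=(\xi_1,\ldots,\xi_k)$, let $J(\xi)\in\bbR^k$ have $a$-th element $\sum_c\xi_{a(c)}^\top\xi_c$.
Fix $a\ne b$ and smooth functions $\phi$ and $g$ with $|g|\le1/2$.
In the first three coordinates of $\bbR^{k+1}$, put
\begin{equation}
\xi_b=(\cos\phi,\ \sin\phi,\ 0)^\top,\qquad \xi_a=(g\sin\phi,\ -g\cos\phi,\ \sqrt{1-g^2})^\top,
\label{eqn:spiral}
\end{equation}
and let the other $k-2$ vectors be the remaining coordinate vectors.
This frame is orthonormal, and differentiation gives
$$
J_a=g\phi_{(b)},\qquad J_b=-g\phi_{(a)},\qquad J_c=0\quad(c\ne a,b).
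$$

Choose a smooth $\omega:\Psi\to[0,\infty)$ with compact sublevel sets.
Choose smooth functions $\chi_0,\chi_1\ge0$ on $\bbR$ with $\chi_0+\chi_1=1$, where $\chi_\iota$ vanishes outside the intervals $[j-2/3,j+2/3]$ with $j\equiv\iota\pmod 2$.
For each pair $(a,\iota)$, take some $b\ne a$ and set
$$
\phi=\lambda(\omega)\psi_b,\qquad g=2k\chi_\iota(\omega)f_a/\lambda(\omega).
$$
Here $\lambda$ is smooth, positive, and constant on each of the disjoint intervals $[j-3/4,j+3/4]$ with $j\equiv\iota\pmod 2$.
By compactness, these constants can be taken so large that $|g|\le1/2$ on $\Psi$.
Wherever $g\ne0$, the function $\lambda(\omega)$ is locally constant.
Hence $J_a=2k\chi_\iota(\omega)f_a$, and all other elements of $J$ vanish.

Stack these $2k$ frames and divide by $\sqrt{2k}$.
The result is an orthonormal frame in $\bbR^{2k(k+1)}$ whose $J$ is the average of the $2k$ vectors above, namely $f$.

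In the homogeneous case, let $\omega$ be a function of $\psi/\sum_a\psi_a$ with compact sublevel sets in the open simplex.
Take a third index $c\ne a,b$, and use $\phi=\lambda(\omega)\psi_b/\psi_c$ and $g=2k\chi_\iota(\omega)\psi_cf_a/\lambda(\omega)$.
Both have degree $0$, and $J$ is the same as before.
\end{proof}

\subsection{Proof of Proposition \ref{prp:exp}}

In this proof $u$, $\Sigma$ and $W_a$ refer to the replicated model, while $\mu$ and $V$ refer to one copy.
Put $F_a=QW_aQ-W_a$.
By (\ref{eqn:norm}), equation (\ref{eqn:ee}) at the point $t$ reads $t=\psi+g(t)$, where
$$
g_a(t)=\big[u^\top W_a(t)u-\tr\{W_a(t)\Sigma(\psi)\}\big]+\big[u^\top F_a(t)u-\tr\{F_a(t)\Sigma(t)\}\big].
$$
The first bracket and each of its derivatives is an average of $r$ independent centered terms.
By Rosenthal's inequality it is $O(r^{-1/2})$ in $L^3$.
The matrix $F_a$ and each of its derivatives has rank at most $2p$ and operator norm $O(r^{-1})$.
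The same inequality bounds $E(x^\top u)^6$ uniformly over unit vectors $x$, so the second bracket and each of its derivatives is $O(r^{-1})$ in $L^3$.
These bounds are locally uniform in $t$.
Sobolev's inequality on finitely many balls covering $\Psi_0$ then gives $EM^3=O(r^{-3/2})$, where
$M=\max_{\Psi_0}(|g|+\Vert\nabla g\Vert+\Vert\nabla^2g\Vert)$.

Choose $c\in(0,1)$ such that the ball of radius $c$ about $\psi$ lies in $\Psi_0$.
If $M\le c$, the map $t\mapsto\psi+g(t)$ is a contraction of $\Psi_0$, and so the root exists and is unique.
Also $\Pr(M>c)=O(r^{-3/2})$.
On $\{M\le c\}$, Taylor's theorem gives
$$
|\widehat\psi-\psi|\le CM,\quad |\widehat\psi-\psi-g(\psi)|\le CM^2,\quad
|\widehat\psi-\psi-g(\psi)-\nabla g(\psi)g(\psi)|\le CM^3 .
$$
With a larger $C$ these hold on $\{M>c\}$ too, since $\Psi_0$ is bounded.
Finally, $Eg(\psi)=0$, $E\{\nabla g(\psi)g(\psi)\}=\mu/r+O(r^{-3/2})$ and $E\{g(\psi)g(\psi)^\top\}=V/r+O(r^{-3/2})$.
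Taking expectations completes the proof.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:flex}}

We first separate the distribution from the bias of $W^*$.
For type $\tau$, take a basis of the space in (C2).
Let $E_{\tau l}$, $l=1,\ldots,\nu_\tau(\nu_\tau+1)/2$, list the basis elements and the sums of two distinct basis elements.
Put $\gamma_{\tau l}=\Var(u_i^\top E_{\tau l}u_i)$ for a cluster $i$ of type $\tau$, and let $\gamma^0_{\tau l}(\psi)>0$ be its value under normality.
By polarization, the covariance of the quadratic forms of any two basis elements is a fixed linear combination of the $\gamma_{\tau l}$.
The blocks of $W^*_a$ and $W^*_{a(c)}$ lie in the space, so
$$
\mu_a(W^*)=\sum_{\tau,l}f_a^{\tau l}(\psi)\,\gamma_{\tau l}
$$
for smooth functions $f_a^{\tau l}$ that do not depend on the distribution.

Define the smooth positive function $\alpha$ by
\begin{equation}
\alpha^2=\delta\Big/\Big[\tr\{(V^\RE)^{-1}\}\sum_{\tau,l}\gamma^0_{\tau l}\Big].
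\label{eqn:amp}
\end{equation}
For each $(\tau,l)$, Lemma \ref{lem:2} supplies an orthonormal frame $\xi^{\tau l}$ with
\begin{equation}
\sum_c(\xi^{\tau l}_{a(c)})^\top\xi_c^{\tau l}=-(f_a^{\tau l}+\alpha\alpha_{(a)})/\alpha^2 .
\label{eqn:target}
\end{equation}
The frames of type $\tau$ need $k(k+1)\nu_\tau(\nu_\tau+1)\le m_\tau-1$ dimensions in total.
We can therefore place them isometrically in fixed, mutually orthogonal subspaces of $\{x\in\bbR^{m_\tau}:\sum_ix_i=0\}$, with the coordinates indexed by the clusters of type $\tau$.
Let $\Delta_a$ be block diagonal, with block
$$
\alpha\sum_l(\xi_a^{\tau l})_i\,E_{\tau l}
$$
for cluster $i$ of type $\tau$, and set $W_a=W_a^*+\Delta_a$.

The blocks of $\Delta_a$ and of its derivatives sum to zero over each type.
Hence $\tr(\Delta_a\Sigma_{(b)})=0$, so that $W$ satisfies (\ref{eqn:norm}).
For the same reason, (C1) implies that all cross terms between $W^*$ and $\Delta$ in (\ref{eqn:Vmu}) vanish.
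The orthogonality of the subspaces and (\ref{eqn:target}) give
\begin{align*}
\mu_a(W)&=\mu_a(W^*)+\sum_{\tau,l}\gamma_{\tau l}\Big\{\alpha\alpha_{(a)}+\alpha^2\sum_c(\xi^{\tau l}_{a(c)})^\top\xi^{\tau l}_c\Big\}=0,\\
V(W)&=V(W^*)+\alpha^2\Big(\sum_{\tau,l}\gamma_{\tau l}\Big)I_k .
\end{align*}
For every symmetric $C$ we have
$$
h_e(C,C)+h_v(C,C)\le\tr\{(CR_e)^2\}+\tr\{(CZR_vZ^\top)^2\}\le\tfrac12\ip{C}{C}_0 .
$$
In the kurtosis model, therefore, $\gamma_{\tau l}\le\{1+\max(K_e,K_v,0)/2\}\gamma^0_{\tau l}$.
Since $I_k\le\tr\{(V^\RE)^{-1}\}V^\RE$, part (a) follows from (\ref{eqn:amp}).

In the situation of (b), the $f^{\tau l}_a$ are homogeneous of degree $-1$.
Both $V^\RE$ and $\gamma^0_{\tau l}$ have degree $2$, so $\alpha$ has degree $0$.
The right side of (\ref{eqn:target}) thus has degree $-1$, and the last assertion of Lemma \ref{lem:2} makes $W$ scale invariant.
\hfill$\Box$

\subsection{Proofs of Theorems \ref{thm:dom} and \ref{thm:FH}}

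Let $w=w(\psi)$ be the diagonal of $W$, so that $\sum_iw_i=1$.
From (\ref{eqn:form}) and (\ref{eqn:Vmu}),
\begin{align}
V(W)&\ge(2+K_v)\psi^2|w|^2+4\psi\sum_iD_iw_i^2+(2+K_e)\sum_iD_i^2w_i^2,\label{eqn:FHV}\\
\mu^v&=\frac{\psi^2}{2}\frac{d}{d\psi}|w|^2,\qquad \mu^e=\frac12\frac{d}{d\psi}\sum_iD_i^2w_i^2 .\label{eqn:FHmu}
\end{align}
The difference between the two sides of (\ref{eqn:FHV}) is $2\sum_{i\ne j}W_{ij}^2(\psi+D_i)(\psi+D_j)$, which is zero for diagonal $W$.

Under the assumption of Theorem \ref{thm:dom}, both $|w|^2$ and $\sum_iD_i^2w_i^2$ are constant.
The closure of $\{w(\psi):\psi\in\Psi\}$ is then compact, and we choose $w^*$ in it to minimize $\sum_iD_iw_i^2$.
Replacing $w(\psi)$ by $w^*$ leaves the first and last terms of (\ref{eqn:FHV}) unchanged and does not increase the middle term.
Thus $W^*=\diag(w^*)$ proves Theorem \ref{thm:dom}.

For Theorem \ref{thm:FH}, use Lemma \ref{lem:1} with $d_i=D_i$.
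Since $V^\RE=2/\sum_i(\psi+D_i)^{-2}$, we have $V^0(W)/V^\RE\ge\varrho(w(\psi),\psi)$, with equality for diagonal $W$.
Part (a) is now Lemma \ref{lem:1}(ii).

Suppose that $\cR(W)\le R<\infty$, and let $0<s<t$.
By Lemma \ref{lem:1}(i) and (\ref{eqn:FHmu}),
\begin{gather}
\varrho(w(s),0)\le\Big(1+\frac sd\Big)^2R,\qquad \varrho(w(t),\infty)\le\Big(\frac{t+\kappa d}{t+d}\Big)^2R,\label{eqn:ends}\\
\varrho(w(s),\infty)-\varrho(w(t),\infty)=-2m\int_s^t\frac{\mu^v}{\psi^2}\,d\psi .\label{eqn:int}
\end{gather}
Applying Lemma \ref{lem:1}(iii) to $w(s)$, we get
$$
\Gamma\le R\max\Big(1+\frac sd,\ \frac{t+\kappa d}{t+d}\Big)^2+2m\int_s^t\frac{|\mu^v|}{\psi^2}\,d\psi .
$$
Letting $s\to0$ and $t\to\infty$ proves the assertions of (b) about $\mu^v$; for the asymptotic one, let $m\to\infty$ first.
If instead $\mu^e=0$, then $\varrho(w(\psi),0)$ is constant by (\ref{eqn:FHmu}), and it is at most $R$ by (\ref{eqn:ends}).
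Applying Lemma \ref{lem:1}(iii) to $w(t)$ and letting $t\to\infty$ gives $\Gamma\le R$.

For (c), (\ref{eqn:ends}) and Lemma \ref{lem:1}(iii) imply
$$
\liminf_{s\to0}\varrho(w(s),\infty)\ge1+\big(2\sqrt{\Gamma-1}-\sqrt{R-1}\big)^2,\qquad
\limsup_{t\to\infty}\varrho(w(t),\infty)\le R .
$$
Subtracting and using (\ref{eqn:int}) gives the lower bound.

For the stated mixture, (\ref{eqn:pyth}) and (a) give $\cR\le1+\theta^2(\Gamma-1)=R$.
Its diagonal is constant on each level, and in the notation of (\ref{eqn:two}) it has $x=(1-\theta)P(\psi)+\theta/2$.
Hence
$$
\sqrt{\varrho(w(\psi),\infty)-1}=\frac{x-1+\pi}{\sqrt{\pi(1-\pi)}},
$$
which decreases from $(2-\theta)\sqrt{\Gamma-1}$ to $\theta\sqrt{\Gamma-1}$ as $\psi$ runs over $(0,\infty)$.
So $\mu^v\le0$, and by (\ref{eqn:int}) the integral in (c) equals $2(1-\theta)(\Gamma-1)$, which is the lower bound.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:NER}}

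The blocks of the REML weights lie in the span of the identity matrix and the matrix of ones.
So (C2) holds with $k=2$, $\nu_\tau\le2$ and $m_\tau>36$, and (c) follows from Theorem \ref{thm:flex}.

For (a) and (b), scale invariance allows us to work at $\psi=(\rho,1)$.
Put $d_i=1/n_i$ and $\sigma_i=\rho+d_i$, and let $z(C)\in\bbR^m$ have elements $z_i^\top Cz_i$.
The vectors $z_i/\sqrt{n_i}$ are orthonormal eigenvectors of $\Sigma$ with eigenvalues $n_i\sigma_i$.
Therefore
\begin{equation}
\ip{C}{C}_0\ge2\sum_iz(C)_i^2\sigma_i^2 .
\label{eqn:zC}
\end{equation}
Also $\tr(C\Sigma_{(1)})=\sum_iz(C)_i$ and $h_v(C,D)=\psi_1^2z(C)^\top z(D)$.

Write $S=W_2^{\rm AN}$, and put $B(q)=\sum_iq_id_i^2z_iz_i^\top$ for a probability vector $q$.
The pair
\begin{equation}
\Big(B(q)-\big(\textstyle\sum_iq_id_i\big)S,\ \ S\Big)
\label{eqn:pair}
\end{equation}
satisfies (\ref{eqn:norm}), and
$$
\ip{B(q)}{B(q)}_0=2\sum_iq_i^2\sigma_i^2,\qquad \ip{S}{S}_0=\frac{2}{N-m},\qquad \ip{B(q)}{S}_0=0 .
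$$

\emph{Part} (a).
The weights $W^{\rm AN}$ are constant, so $\mu=0$.
They are (\ref{eqn:pair}) with $q_i=n_i/N$, for which $\bar d=\sum_iq_id_i=m/N$.
For $c\in\bbR^2$, put
$$
f_i=\frac{c_1+c_2d_i}{\sigma_i},\qquad a_1=\frac{c_1+c_2\bar d}{(\sum_iq_i^2\sigma_i^2)^{1/2}},\qquad a_2=c_2\sqrt{N-m}.
$$
The inner products above give $2c^\top V^0(W^{\rm AN})^{-1}c=a_1^2+a_2^2$.
The matrix $2(V^\RE)^{-1}$ has entries $\tr(\Sigma^{-1}\Sigma_{(a)}\Sigma^{-1}\Sigma_{(b)})$, so $2c^\top(V^\RE)^{-1}c=|f|^2+a_2^2$.

The component of $f$ in the direction $(q_i\sigma_i)_i$ is $a_1$.
To bound the orthogonal component, write $f_i=(c_1+c_2\bar d)/\sigma_i+c_2(d_i-\bar d)/\sigma_i$.
By Lemma \ref{lem:1}(ii), the orthogonal component of the first term has squared norm $a_1^2\{\varrho(q,\rho)-1\}\le(\Gamma-1)a_1^2$.
The second term has squared norm at most
$$
c_2^2\sum_i(1-n_i\bar d)^2=c_2^2m\{\varrho(q,\infty)-1\}\le\eta(\Gamma-1)a_2^2 .
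$$
Consequently,
$$
|f|^2\le a_1^2+(\Gamma-1)(|a_1|+\sqrt\eta\,|a_2|)^2\le a_1^2+(\Gamma-1)(1+\eta)(a_1^2+a_2^2).
$$
This shows that $(V^\RE)^{-1}\le\{\Gamma+\eta(\Gamma-1)\}V^0(W^{\rm AN})^{-1}$, which is (a).

\emph{Part} (b).
Assume that $R=\cR(W)<\infty$.
Write $z(W_a)=x_a(\psi_1/\psi_2)$ and $w(\rho)=x_1(\rho)-\rho x_2(\rho)$, so that $\sum_iw_i=1$.
The chain rule gives
\begin{equation}
\mu_a^v=\rho^2\,x_a'(\rho)^\top w(\rho),\qquad a=1,2.
\label{eqn:NERmu}
\end{equation}
Since $\mu^v=0$ and $w'=x_1'-\rho x_2'-x_2$, we obtain $w^\top w'=-w^\top x_2$.
As $w\ne0$, it follows that
\begin{equation}
\Big|\frac{d}{d\rho}|w|\Big|\le|x_2| .
\label{eqn:lip}
\end{equation}

By (\ref{eqn:pyth}), $V^0(W)$ is at most $R$ times the matrix $V^0$ of any pair (\ref{eqn:pair}).
Comparing the $(2,2)$ elements and using (\ref{eqn:zC}), we get
\begin{equation}
\sqrt m\,|x_2(\rho)|\le\frac{\sqrt{\eta R}}{\rho+d}.
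\label{eqn:x2}
\end{equation}
Comparing the quadratic forms at the vector $(1,-\rho)$, we get
$$
\sum_iw_i^2\sigma_i^2\le R\Big\{\sum_iq_i^2\sigma_i^2+\frac{(\sum_iq_i\sigma_i)^2}{N-m}\Big\}\le(1+\eta)R\sum_iq_i^2\sigma_i^2 .
$$
The choice $q_i\propto\sigma_i^{-2}$ yields $\varrho(w(\rho),\rho)\le(1+\eta)R$.

Since $\eta<1$, we may define $t>0$ by $1+t/d=\kappa/\eta$.
Then $(t+\kappa d)/(t+d)\le1+\eta$, and Lemma \ref{lem:1}(i) gives $\sqrt m\,|w(t)|\le(1+\eta)^{3/2}\sqrt R$.
For $0<s<t$, integrating (\ref{eqn:lip}) with the bound (\ref{eqn:x2}) shows that
$$
\varrho(w(s),\infty)\le R\{(1+\eta)^{3/2}+\sqrt\eta\,\log(\kappa/\eta)\}^2 .
$$
For small $s$ the same bound holds for $\varrho(w(s),0)$, because $\varrho(w(s),0)\le(1+s/d)^2(1+\eta)R$.
Lemma \ref{lem:1}(iii) completes the proof.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:rough}}

Below, $C$ denotes constants that depend only on the fixed design and $\Psi_0$.

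\emph{Upper bound.}
Apply the construction of Theorem \ref{thm:flex} to $W^\RE$ in the fixed design, with $0<\delta\le1$.
By (\ref{eqn:amp}), $\alpha$ is $\sqrt\delta$ times a fixed function.
The right side of (\ref{eqn:target}) is $\delta^{-1}$ times a function that is bounded on compact sets, together with its first derivatives, uniformly in $\delta$.
In Lemma \ref{lem:2} we can therefore take $\lambda=\lambda_1/\delta$ with $\lambda_1$ independent of $\delta$.
On $\Psi_0$, the first derivatives of $g$ and $\phi$ in (\ref{eqn:spiral}) are then $O(1)$ and $O(\delta^{-1})$, respectively.
It follows that $\sum_{a,b}\tr(W_{a(b)}^2)\le C/\delta$ on $\Psi_0$.
For $T^2\ge C$, take $\delta=C/T^2$.
The weights $r^{-1}I_r\otimes W_a$ satisfy (\ref{eqn:rough}) and have inflation at most $1+\delta$.

\emph{The bias of REML.}
We show that $\mu_1^v(W^\RE)$ does not vanish identically on $\Psi_0$ in the fixed design.
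In the notation of the previous proof, let $q_i\propto\sigma_i^{-2}$ be a probability vector and $\bar d=\sum_iq_id_i$.
The unnormalized REML weights are mapped by $z(\cdot)$ to $(\sigma_i^{-2})_i$ and $(d_i\sigma_i^{-2})_i$.
Normalizing them gives
$$
(x_2)_i=\frac{(d_i-\bar d)\sigma_i^{-2}}{N-m+\sum_j(d_j-\bar d)^2\sigma_j^{-2}},\qquad x_1=q-\bar d\,x_2 .
$$
Put $\tilde d_i=d_i-m^{-1}\sum_jd_j$, so that $\tilde d\ne0$.
Expanding these rational functions as $\rho\to\infty$, we find
$$
x_1'=\frac{2\tilde d}{m\rho^2}+O(\rho^{-3}),\qquad w_i=\frac1m-\frac{(2+\eta)\tilde d_i}{m\rho}+O(\rho^{-2}).
$$
The elements of $x_1'$ sum to zero exactly, so (\ref{eqn:NERmu}) gives
$$
\mu_1^v(W^\RE)=-\frac{2(2+\eta)|\tilde d|^2}{m^2\rho}+O(\rho^{-2}).
$$
Thus $\mu_1^v(W^\RE)$ is a nonzero rational function of $\psi$.
We can therefore fix a smooth function $\chi$, supported in the interior of $\Psi_0$, with $\int\chi\,\psi_1^{-2}\mu_1^v(W^\RE)\,d\psi=-1$.
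In the design with $r$ copies, this integral equals $-1/r$.

\emph{Lower bound.}
In the design with $r$ copies, let $W$ satisfy (\ref{eqn:rough}) and $V^0(W)\le(1+\delta)V^\RE$ on $\Psi_0$.
Now regard $x_a=z(W_a)$, $x_a^\RE=z(W_a^\RE)$ and $e_a=x_a-x_a^\RE$ as functions of $\psi$.
For symmetric $F$, we have $|z(F)|^2\le C\tr(F^2)$ and $\tr(F^2)\le C\ip{F}{F}_0$ on $\Psi_0$.
Hence (\ref{eqn:pyth}) and (\ref{eqn:rough}) give
$$
|e_a|\le C\sqrt{\delta/r},\qquad |x_{a(c)}|\le CT/\sqrt r,\qquad |x_a^\RE|+|x^\RE_{a(c)}|\le C/\sqrt r .
$$
Since $\mu_1^v(W)=0$,
$$
-\psi_1^{-2}\mu_1^v(W^\RE)=\sum_{c=1}^2\big\{x_{1(c)}^\top e_c+e_{1(c)}^\top x_c^\RE\big\}.
$$
Multiply by $\chi$ and integrate, using integration by parts in the second term.
The result is
$$
\frac1r=\sum_{c=1}^2\int\big\{\chi\,x_{1(c)}^\top e_c-e_1^\top(\chi x_c^\RE)_{(c)}\big\}\,d\psi\le\frac{C(T+1)\sqrt\delta}{r}.
$$
Hence $\delta\ge c_1T^{-2}$ for $T\ge1$.
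\hfill$\Box$

\end{document}
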